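\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}

\title{Beyond Pass@k: The Group Size That Any Exploration Objective Needs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Many methods for reinforcement learning with verifiable rewards score a group of $k$ rollouts jointly in order to encourage exploration. For the best-known score, \texttt{pass@k}, the learning signal can vanish at a suboptimal policy. In this paper, we ask whether any score of a group avoids this failure. We work with token trees in which the policy is shared across prompts and some tokens come from the environment. We prove that every $k$-rollout objective has a stationary policy whose \texttt{pass@1} is $\Omega(1/k^2)$ below the optimum, already on a tree with five leaves. We then consider trees with $N$ nodes and bounded objectives that ignore the names of tokens. Over a wide range of parameters, the smallest group for which a gradient of size $\delta$ can certify $\varepsilon$-optimality has size
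\[
\Theta\!\left(\frac{N}{\varepsilon\log(1/\delta)}\right).
\]
An entropy bonus lowers this threshold by at most logarithmic factors. Summing \texttt{pass@k} over prefixes attains it up to one logarithm, and a Chebyshev correction removes that logarithm. In contrast, an explicit bonus computed from the policy's own probabilities needs a single rollout.
\end{abstract}

\section{Introduction}

Reinforcement Learning with Verifiable Rewards (RLVR) improves the accuracy of language models, but it can narrow the set of solutions that they try \cite{yue}. A popular response is to reward a group of rollouts as a whole. The first such reward was \texttt{pass@k} \cite{codex,walder,chen}, and recent work uses richer scores that also measure the diversity of the group \cite{polyepo,setpo,rosa}.

Yu \cite{yu} argued that \texttt{pass@k} is a diagnostic of exploration rather than an objective for it. On each prompt its gradient is a nonnegative multiple of the \texttt{pass@1} gradient, so it gives no push toward an undiscovered solution. That paper closes by recommending explicit exploration mechanisms aimed at diversity and collective utility. This leaves a basic question open. Is \texttt{pass@k} merely the wrong score, or does the problem affect every score of a small group?

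We show that it affects every score, and we determine how large the group must be. Our criterion is the one behind most global guarantees for policy gradient: a small gradient should imply near-optimal \texttt{pass@1}. We prove three results.

\begin{enumerate}
\item \textbf{Every group objective has a vanishing signal.} For an arbitrary score of $k$ rollouts, there is a task on a fixed small tree with a stationary policy that is $\Omega(1/k^2)$ suboptimal (Theorem~\ref{thm:small}). The order $1/k^2$ is optimal.

\item \textbf{The group must grow almost linearly with the task.} For scores that ignore token names, the required group size on trees with $N$ nodes is $\Theta(N/(\varepsilon\log(1/\delta)))$ (Theorem~\ref{thm:main}). In particular, if $k\le N^{0.99}$, some policy is suboptimal by a constant while its gradient is below $N^{-100}$.

\item \textbf{An explicit mechanism avoids this cost.} A bonus that reads the policy's own probabilities meets the criterion with one rollout (Proposition~\ref{prop:one}). An entropy bonus does not, whatever its coefficient.
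\end{enumerate}

The lower bounds assume no concavity, monotonicity or additivity of the score. They start from a converse to Yu's observation: approximate collinearity with \texttt{pass@1} is forced on any objective that has no bad stationary points.

\section{Background and Related Work}

\subsection{Reinforcement Learning Formulation}

A \emph{token tree} is a finite rooted tree whose nodes are prefixes and whose leaves are complete responses. Each internal node is either \emph{trainable} or \emph{external}.
\begin{itemize}
\item A \emph{policy} $\pi$ assigns to each trainable node $v$ a distribution $\pi(\cdot\mid v)$ over its children.
\item A \emph{prompt} $x$ assigns such a distribution to each external node. It also assigns a verdict $V(x,y)\in\{0,1\}$ to each leaf $y$.
\item A \emph{task} is a finitely supported distribution $\cD$ over prompts.
\end{itemize}
External tokens model tool outputs, or tokens drawn from a part of the model that is not being trained. The policy is shared across prompts and sees a prompt only through its tokens.

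A rollout on $x$ passes through a node $v$ with probability $\pi(v)P_x(v)$. Here $\pi(v)$ and $P_x(v)$ are the products of the trainable and of the external probabilities on the path to $v$. We write $J(\pi)=\E_{x\sim\cD}\E_y V(x,y)$ for \texttt{pass@1}, and define the \emph{regret}
\[
\Reg(\pi)=\max_{\pi'}J(\pi')-J(\pi).
\]

\subsection{Group Objectives}

A \emph{$k$-rollout objective} is given by a function $f$ with values in $[0,1]$:
\begin{equation}
\Phi(\pi)=\E_{x\sim\cD}\,\E_{y_{1:k}}\,f\bigl((y_1,V(x,y_1)),\dots,(y_k,V(x,y_k))\bigr),
\end{equation}
where the rollouts are independent given $x$. The function $f$ may depend on the tree and on the desired accuracy, but not on the task or the policy. An \emph{entropy bonus} with coefficient $\lambda\ge0$ adds $\lambda$ times the expected total entropy of $\pi(\cdot\mid v)$ over the trainable nodes that a rollout visits. We take $\lambda=0$ unless stated otherwise.

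We measure the learning signal by the usual first-order gap
\[
\Gap(\pi)=\max_{\pi'}\ \langle\nabla\Phi(\pi),\pi'-\pi\rangle ,
\]
where the gradient is taken in the probabilities $\pi(\cdot\mid v)$. When $\lambda>0$ we evaluate it only at policies with positive entries. An objective is \emph{$(\varepsilon,\delta)$-safe} if, for every task and every policy,
\[
\Gap(\pi)\le\delta\quad\Longrightarrow\quad\Reg(\pi)\le\varepsilon .
\]

An objective is \emph{anonymous} if $f$ is unchanged when one automorphism of the tree, preserving the kinds of nodes, is applied to all $k$ rollouts with their verdicts kept. Any score that depends only on the verdicts and on which rollouts share which prefixes is anonymous.

Our lower bounds use the trees $\cT_n$. The root of $\cT_n$ is external. Its children are a leaf $\bot$, which will always have verdict $0$, and $n$ \emph{slots}. Each slot is the root of a complete binary tree of depth two with trainable internal nodes. Thus $\cT_n$ has $7n+2$ nodes.

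\subsection{Group Objectives and Exploration in Prior Work}

Gradient estimators for \texttt{pass@k} were developed in \cite{walder,chen}, and Tajwar et al.\ \cite{maxrl} optimize a harmonic mixture of \texttt{pass@k} terms. Barakat et al.\ \cite{barakat} show that, despite the collinearity noted by Yu \cite{yu}, \texttt{pass@k} can conflict with \texttt{pass@1} when prompts share parameters. We also rely on shared parameters. Scores that look at the content of the rollouts appear in Poly-EPO \cite{polyepo}, in SetPO \cite{setpo}, and in the reward-uncertainty method of GX-Chen et al.\ \cite{rosa}. These papers design and analyze particular scores or estimators. We know of no earlier lower bound on the group size that holds across all scores.

For the ordinary return, a small gradient implies near-optimality when the policy already covers the relevant states \cite{kl,aklm,br}. Exploration objectives and bonuses remove this requirement \cite{hazan,pcpg,amortila}, and Liu et al.\ \cite{onpg} compute the bonus from a fresh on-policy batch. Lemma~\ref{lem:optimism} is the standard optimism argument of this literature \cite{rmax,pcpg}, written for a fixed objective.

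Several proof ideas come from other areas. The logarithmic gain from Chebyshev polynomials is modeled on support-size estimation \cite{valiant,wuyang}. The use of Markov's inequality follows the polynomial method \cite{ns}. Theorem~\ref{thm:collinear} is in the spirit of Harsanyi's aggregation theorem \cite{harsanyi}, and the fixed point in Theorem~\ref{thm:dilution} is analogous to a symmetric mixed equilibrium \cite{nash}.

\section{Analysis of Group Objectives}

We first study one slot, then amplify the result to many slots, and finally construct a matching objective. Throughout, $T_d$ is the Chebyshev polynomial of degree $d$, so that $T_d(\cos\theta)=\cos d\theta$.

\subsection{The Gradient of a Group Objective}

Fix a $k$-rollout objective on $\cT_1$ and a coefficient $\lambda\ge0$. A prompt is a pair $(\rho,V)$, where $\rho$ is the probability of entering the slot and $V\in\{0,1\}^4$ lists the verdicts of its four leaves. A policy induces a distribution $q\in\Delta_4$ on these leaves, and every $q$ arises in this way.

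Write $|z|$ for the $\ell_1$ norm and $z_{\min}$ for the least coordinate, and let $Z=\{z\in\mathbb{R}^4_{\ge0}:|z|\le1\}$. Let $F(z,V)$ be the mean of $f$ when each rollout ends at leaf $i$ with probability $z_i$ and at $\bot$ otherwise. This is a polynomial in $z$ of degree at most $k$, and
\[
\Phi=\E_{\cD}\bigl[F(\rho q,V)+\lambda\rho H(q)\bigr],
\]
where $H$ is the Shannon entropy. Put
\[
A(z,V)=\nabla_zF(z,V),\qquad \tilde A(z,V)=A(z,V)-\lambda\log(z/|z|).
\]
Adding a constant to all four coordinates of a gradient has no effect on the simplex. We therefore use the seminorm $\|u\|=\max_iu_i-\min_iu_i$, and write $u\equiv u'$ if $\|u-u'\|=0$.

Call $(\cD,q)$ a \emph{critical pair} if $q$ maximizes the concave function
\[
q'\longmapsto\E_{\cD}\bigl[\rho\langle A(\rho q,V),q'\rangle+\lambda\rho H(q')\bigr]
\]
over $\Delta_4$. In that case every policy inducing $q$ has $\Gap=0$. Every maximizer of $\Phi$ gives a critical pair. If $q_{\min}>0$, the pair is critical exactly when $\E_{\cD}[\rho\tilde A(\rho q,V)]\equiv0$. With $r=\E_{\cD}[\rho V]$, the regret is
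\begin{equation}\label{eq:regret}
\sum_jq_j\bigl(\max_ir_i-r_j\bigr)\ \ge\ q_{\min}\|r\| .
\end{equation}

The \texttt{pass@1} gradient on the prompt $(\rho,V)$ is $\rho V$. The next theorem shows that an objective without bad critical pairs has nearly the same gradient, up to a linear map that does not depend on the prompt.

\begin{theorem}[Forced collinearity]\label{thm:collinear}
Suppose that every critical pair has regret less than $\varepsilon$. Let $z\in Z$ satisfy $z_{\min}\ge100\varepsilon$. Put $q=z/|z|$ and $h_i=\tilde A(q,e_i)$, where $e_i$ is the $i$th unit vector. Then for every $V$,
\[
\Bigl\|\tilde A(z,V)-\sum_iV_ih_i\Bigr\|\le\frac{36\,\varepsilon}{z_{\min}}\,\max_i\|h_i\| .
\]
\end{theorem}

\begin{proof}
Let $\rho=|z|$ and $\xi=\varepsilon/q_{\min}\le1/100$. For $r\in\Delta_4$, let $\cD_r$ give probability $r_i$ to the prompt $(1,e_i)$.

\emph{Step 1: Some $\cD_r$ makes $q$ critical.}
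Consider the continuous map of $\Delta_4\times\Delta_4$ to itself that sends $(p,r)$ to
\[
\Bigl(\arg\max_{p'\in\Delta_4}\Bigl\{\Bigl\langle\sum_ir_iA(p,e_i),p'\Bigr\rangle+\lambda H(p')-\tfrac12\|p'-p\|_2^2\Bigr\},\ \ \operatorname{Proj}_{\Delta_4}(r+q-p)\Bigr).
\]
By Brouwer's theorem it has a fixed point $(p,r)$. There $(\cD_r,p)$ is critical, and $r$ is supported on the maximizers of $q_i-p_i$. If $p\ne q$, some $j$ has $p_j>q_j$, and hence $r_j=0$. The regret is then at least $p_j/4>\varepsilon$, which is excluded. So $p=q$ and $\sum_ir_ih_i\equiv0$. By \eqref{eq:regret} we have $\|r\|\le\xi$, and therefore $|4r_i-1|\le4\xi$ for all $i$.

\emph{Step 2: The vectors $h_i$ can cancel any gradient.}
They span the three-dimensional space of vectors modulo constants. Otherwise, Carath\'eodory's theorem would express $0$ as a convex combination of three of them, giving a critical pair with regret at least $q_{\min}/3>\varepsilon$. Hence there is $a\in\mathbb{R}^4$ with
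\begin{equation}\label{eq:cancel}
\rho\tilde A(z,V)+\sum_ia_ih_i\equiv0 .
\end{equation}
Since $r$ has positive entries, adding a multiple of $r$ lets us assume $\min_ia_i=0$.

\emph{Step 3: The rewards must cancel too.}
Mix the prompts $(\rho,V),(1,e_1),\dots,(1,e_4)$ with weights proportional to $1,a_1,\dots,a_4$. By \eqref{eq:cancel}, this task makes $q$ critical. With $u=\rho V+a$, inequality \eqref{eq:regret} gives $\|u\|\le\xi(1+|a|)$. Also $|a|\le3\|a\|\le3(1+\|u\|)$, so $\|u\|\le5\xi$.

Since $u_{\min}\in[0,1]$, it follows that $|u_i-4u_{\min}r_i|\le9\xi$ for all $i$. Finally,
\[
\rho\Bigl(\tilde A(z,V)-\sum_iV_ih_i\Bigr)\equiv-\sum_iu_ih_i\equiv-\sum_i(u_i-4u_{\min}r_i)h_i .
\]
The right side has seminorm at most $36\xi\max_i\|h_i\|$, and $\xi/\rho=\varepsilon/z_{\min}$.
\end{proof}

\subsection{Exploration Vanishes Under Every Objective}

Theorem~\ref{thm:collinear} makes $A$ nearly constant along rays through the origin. A polynomial of low degree with this property is nearly constant near the origin, where the objective then behaves like a weighted \texttt{pass@1}.

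\begin{theorem}[Vanishing signal]\label{thm:small}
There are absolute constants $\omega_0,c_0>0$ with the following property. For every $k$-rollout objective on $\cT_1$, every $\lambda\ge0$ and every $\omega\in(0,\omega_0]$, there are a task and a policy with
\[
\Reg(\pi)\ge\frac{\omega^3}{k^2},\qquad
\Gap(\pi)\le\gamma:=\begin{cases}0&\text{if }\lambda=0,\\ e^{-c_0/\omega}&\text{if }\lambda>0.\end{cases}
\]
If $\lambda>0$, the policy has positive entries.
\end{theorem}

\begin{proof}
Put $\varepsilon=\omega^3/k^2$. If some critical pair has regret at least $\varepsilon$, we are done; for $\lambda>0$ its $q$ is a Gibbs distribution and so is positive. Assume that there is no such pair. All $O(\cdot)$ constants below are absolute, and $\omega_0$ is small compared with them.

\emph{Step 1: Invariance along rays.}
Let $G(z)=\max_V\|A(z,V)\|$. Call $z\in Z$ \emph{admissible} if $z_{\min}\ge\omega^2/k^2$. At such a point the error in Theorem~\ref{thm:collinear} is at most $36\omega M$, where $M=\max_i\|h_i\|$. Subtracting the cases $V=e_i$ and $V=0$ cancels the entropy term and gives $M\le2G(z)+72\omega M$. Thus $M\le3G(z)$.

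The vectors $h_i$ and the entropy term depend only on the ray through $z$. So for admissible $z,z'$ on the same ray,
\begin{equation}\label{eq:ray}
\|\tilde A(z,0)\|=O(\omega)\,G(z),\qquad \|A(z',V)-A(z,V)\|=O(\omega)\,G(z).
\end{equation}

\emph{Step 2: Localizing at the origin.}
Markov's inequality states that a polynomial $P$ of degree at most $d$ satisfies $\max_{[0,1]}|P'|\le2d^2\max_{[0,1]}|P|$. For a polynomial on $Z$, apply it on the segments from $z$ to $e_i$ and from $z$ to $0$, and subtract. This gives
\begin{equation}\label{eq:markov}
|\partial_iP(z)|\le4d^2\max_Z|P| .
\end{equation}
Define the weight
\[
W(\rho)=\frac{1-T_k(1-2\rho)/T_k(1+2/k^2)}{1+k^2\rho}.
\]
The numerator vanishes at $\rho=-1/k^2$, so $W$ is a polynomial of degree $k-1$. Since $T_k$ is convex on $[1,\infty)$ and $T_k'(1)=k^2$, we have $T_k(1+2/k^2)\ge3$. Hence
\begin{equation}\label{eq:weight}
\tfrac23\le(1+k^2\rho)\,W(\rho)\le\tfrac43\qquad(0\le\rho\le1).
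\end{equation}

Let $K$ be the maximum of $W(|z|)G(z)$ over $Z$, attained at $z^*$. We have $K>0$, since otherwise the uniform $q$ would be critical for the prompt $(1,e_1)$. By \eqref{eq:markov}, each polynomial $W(|z|)(A_i-A_j)(z,V)$ is $O(k^2K)$-Lipschitz on $Z$.

Let $z=(1-4\omega/k^2)z^*+(\omega/k^2)(1,1,1,1)$. Then $W(|z|)G(z)\ge(1-O(\omega))K$, and both $z$ and $\omega z$ are admissible. By \eqref{eq:ray},
\[
W(|z|)\,G(\omega z)\ \ge\ K/2\ \ge\ W(\omega|z|)\,G(\omega z)/2 .
\]
Together with \eqref{eq:weight}, this gives $G(\omega z)\ge3K/8$ and $1+k^2|z|\le4(1+\omega k^2|z|)$. The last inequality forces $|z|\le4/k^2$. So $\omega z$ lies in
\[
Z_0=\{z'\in Z:|z'|\le4\omega/k^2\}.
\]

On $Z_0$ the weight $W$ is at least $1/2$ and, by Markov's inequality, varies by $O(\omega)$. The product $WA$ varies by $O(\omega K)$ in seminorm. It follows that
\begin{equation}\label{eq:flat}
\|A(z',V)-A(0,V)\|=O(\omega K)\quad(z'\in Z_0),\qquad K/3\le G(0)\le2K .
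\end{equation}

\emph{Step 3: No bonus survives near the origin.}
Put $\rho=\omega/k^2$. Apply the first bound of \eqref{eq:ray} at $\rho(1,1,1,1)/4$ and at $\rho(2,1,1,1)/5$. With \eqref{eq:flat}, these give $\|A(0,0)\|=O(\omega K)$ and then $\lambda=O(\omega K)$.

On the $i$th coordinate axis, $F$ depends on $V$ only through $V_i$. Hence $A_i(0,V)=A_i(0,0)+\sigma_iV_i$ for numbers $\sigma_i$, and $|\sigma_i|\le k$ because $f$ takes values in $[0,1]$. Let $\sigma=\max_i|\sigma_i|$. Then $G(0)\le2\sigma+O(\omega K)$, so $\sigma\ge K/7$. We conclude that
\begin{equation}\label{eq:linear}
\bigl\|A(z',V)-(\sigma_iV_i)_i\bigr\|=O(\omega\sigma)\quad(z'\in Z_0),\qquad\lambda=O(\omega\sigma).
\end{equation}

\emph{Step 4: Hiding a better response.}
Suppose that $\sigma_i=-\sigma$ for some $i$. Let $q$ maximize $\Phi$ for the single prompt $(\rho,e_i)$. By \eqref{eq:linear}, leaf $i$ has the strictly smallest coordinate of $A(\rho q,e_i)$, so $q_i\le1/4$. This critical pair has regret at least $3\rho/4>\varepsilon$, which is excluded.

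So some leaf has $\sigma_i=\sigma$. Name the leaves $00,01,10,11$ by their two tokens, in such a way that this leaf is $00$. Let the task give probability $1/2$ to each of the prompts $(\rho,e_{00}+e_{11})$ and $(\rho,e_{11})$. At the node $1$, fix the probability of continuing to $11$ at $1/4$. Maximize $\Phi$ over the other two trainable nodes.

This is a maximization over distributions on three options: $00$, $01$, and moving to node $1$. Up to a common constant and errors $O(\omega\sigma)$, their marginal values divided by $\rho$ are
\[
\sigma/2,\qquad 0,\qquad \sigma_{11}/4+\lambda H(\tfrac14,\tfrac34).
\]
The first option thus leads by at least $\sigma/5$. If $\lambda=0$, the maximizer puts all its mass on $00$. If $\lambda>0$, it is the Gibbs distribution of the marginal values at temperature $\lambda$. Each of the other options then has probability at most $e^{-\sigma/(5\lambda)}\le e^{-c_0/\omega}$. In both cases these probabilities are at most $\gamma$.

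The regret is at least $q_{00}\,\rho/2\ge\rho/4\ge\varepsilon$. The two optimized nodes contribute nothing to $\Gap$. Node $1$ contributes at most
\[
\rho\gamma\bigl(\sigma+O(\omega\sigma)+\lambda\log3\bigr)\le2\rho\sigma\gamma\le\gamma. \qedhere
\]
\end{proof}

\subsection{Diluting a Large Group}

We now spread the $k$ rollouts over many slots, so that each slot receives at most $L$ of them. Each slot then faces an $L$-rollout objective, and Theorem~\ref{thm:small} supplies a trap for it. The difficulty is that this local objective depends on what all the other slots do. We resolve the circularity by a fixed point.

\begin{theorem}[Dilution]\label{thm:dilution}
Let $m,L,R$ be positive integers, let $\mu\in(0,1]$, and suppose that
\[
n\ge6m+(R+1)(L+1)^8,\qquad\zeta:=(L+1)^82^{-R}\le\tfrac12 .
\]
Let $\lambda,\omega,\gamma$ be as in Theorem~\ref{thm:small}. For every $k$-rollout objective on $\cT_n$ that is invariant under permutations of the slots, there are a task and a policy with
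\[
\Reg(\pi)\ge\frac{\mu\,\omega^3}{2L^2},\qquad
\Gap(\pi)\le m\gamma+5km\zeta+2km^2\Bigl(\frac{ek\mu}{mL}\Bigr)^{L}.
\]
\end{theorem}

\begin{proof}
A rollout on $\cT_1$ has nine possible outcomes: $\bot$, or one of four leaves with a verdict. We identify the $L$-rollout objectives on $\cT_1$ with points $\psi$ of the cube $[0,1]^{9^L}$, and give them all the entropy coefficient $\lambda\mu/m$. A \emph{type} $t$ consists of a task $\cD_t$ and a policy $\pi_t$ on $\cT_1$ with regret at least $\omega^3/L^2$, where $\pi_t$ is positive if $\lambda>0$. Its gap under $\psi$, written $\Gap_\psi(t)$, is continuous in $\psi$.

\emph{Step 1: A continuous choice of traps.}
By Theorem~\ref{thm:small}, the open sets $\{\psi:\Gap_\psi(t)<\gamma+2^{-R}\}$ cover the cube. Keep finitely many types whose sets still cover it. Define a distribution $\nu(\psi)$ on these types by
\[
\nu_t(\psi)\ \propto\ \max\{0,\ \gamma+2^{-R}-\Gap_\psi(t)\}.
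\]
It depends continuously on $\psi$.

\emph{Step 2: The local objective.}
Given a distribution $\nu$ on types, consider the following experiment with $m$ \emph{blocks}.
\begin{itemize}
\item Each block $b$ independently draws a type $t_b\sim\nu$, a prompt $x_b\sim\cD_{t_b}$, and a list of independent outcomes of $\pi_{t_b}$ on $x_b$.
\item Each of the $k$ rollouts independently selects at most one block, choosing each with probability $\mu/m$. It reads the next entry of that block's list. A rollout that selects no block ends at $\bot$.
\item We place the blocks in distinct slots and evaluate $f$. By invariance, the placement does not affect the value.
\end{itemize}
Let $E$ be the event that some block is selected more than $L$ times. This event does not depend on the policies, and
\begin{equation}\label{eq:crowd}
\Pr(E)\le m\binom kL\Bigl(\frac\mu m\Bigr)^L\le m\Bigl(\frac{ek\mu}{mL}\Bigr)^L .
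\end{equation}
Let $\psi_\nu(o_1,\dots,o_L)$ be the mean of $f\,\mathbf 1_{E^c}$ when the list of block $1$ is set to begin with $o_1,\dots,o_L$. This defines a point of the cube that depends continuously on $\nu$. Brouwer's theorem, applied to $\psi\mapsto\psi_{\nu(\psi)}$, gives a distribution $\nu$ such that
\begin{equation}\label{eq:fixed}
\Gap_{\psi_\nu}(t)<\gamma+2^{-R}\qquad\text{whenever }\nu_t>0 .
\end{equation}

The function $\psi_\nu$ depends on $\nu$ only through the law of the first $L$ entries of one list. This law is linear in $\nu$. It is also exchangeable, so it is determined by the probabilities of at most $(L+1)^8$ count vectors. By Carath\'eodory's theorem, we may shrink the support of $\nu$ to at most $(L+1)^8$ types without changing $\psi_\nu$. Then \eqref{eq:fixed} still holds.

\emph{Step 3: A task and a policy on $\cT_n$.}
For each type $t$ in the support, reserve $n_t=\lceil6m\nu_t\rceil+R$ slots and use the policy $\pi_t$ in all of them. The hypothesis on $n$ provides enough slots. The remaining slots get the uniform policy and are never entered.

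To draw a prompt, draw the pairs $(t_b,x_b)$ as in Step 2 and write $x_b=(\rho_b,V_b)$. Place the blocks uniformly at random in distinct slots of their own types. The root moves to the slot of block $b$ with probability $\mu\rho_b/m$, and that slot has verdicts $V_b$. All other verdicts are $0$, and the remaining probability goes to $\bot$.

Let $O$ be the event that some type has too few slots. On $O$, the prompt sends every rollout to $\bot$. Given $t_1$, the event $O$ requires some type $t$ to occur at least $n_t$ times among the other blocks. A binomial variable $X$ satisfies $\Pr(X\ge s)\le2^{-s}$ for $s\ge6\E X$ \cite[Theorem 4.4]{mu}. Hence $\Pr(O\mid t_1)\le\zeta$.

\emph{Step 4: The regret.}
Regret is additive over slots. Given that a slot of type $t$ is occupied, its local prompt has law $\cD_t$. The slot therefore contributes at least $(\mu/m)\,\omega^3/L^2$ times the probability that it is occupied. The expected number of occupied slots is $m\Pr(O^c)\ge m/2$, which gives the regret bound.

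\emph{Step 5: The gap.}
By symmetry, slots of the same type have the same gradient. The maximum defining $\Gap$ is thus attained in a direction that depends only on the type of each slot. By the chain rule and the symmetry of the blocks, the derivative in this direction is $m$ times the derivative obtained by moving the policy of block $1$ alone.

Condition on $t_1=t$. Let $Y$ be this one-block derivative of the mean of $f$ in the experiment of Step 2, given all types and local prompts. The group makes at most $2k$ trainable choices, so $|Y|\le2k$. The same bound holds if we also condition on the selections. Let $s_t$ be the derivative of the entropy term $(\lambda\mu/m)\,\E_{\cD_t}[\rho]\,H(q)$ of block $1$. Since $O$ depends only on the types, the contribution of block $1$ is
\[
\Pr(O^c\mid t)\,\bigl(\E[Y\mid t,O^c]+s_t\bigr).
\]

Dropping the conditioning on $O^c$ changes the bracket by at most $4k\zeta$. Replacing $f$ by $f\,\mathbf 1_{E^c}$ changes it by at most $2k\Pr(E)$ more. After these two changes, the bracket is a directional derivative of the objective $\psi_\nu$ at the type $t$. By \eqref{eq:fixed}, the contribution is at most
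\[
\gamma+2^{-R}+4k\zeta+2k\Pr(E).
\]
Average over $t$, multiply by $m$, and use \eqref{eq:crowd}.
\end{proof}

\subsection{A Matching Objective}

We return to an arbitrary tree with at most $N$ nodes. Let $U$ be the set of children of trainable nodes, and put $\bar P(v)=\E_xP_x(v)$.

\begin{lemma}[Optimism]\label{lem:optimism}
Suppose that a function $\Phi$ has the same gradient at $\pi$ as
\[
\mathcal L(\pi')=J(\pi')+\sum_{u\in U}w(u)\,\pi'(u),\qquad w\ge0 .
\]
Let $\tau\in(0,1]$. Suppose that $w(u)\pi(u)\le\beta$ for all $u$, and that $w(u)\ge\bar P(u)$ whenever $\pi(u)<\tau$. Suppose also that $w(u)=0$ whenever $\bar P(u)=0$. Then $\Reg(\pi)\le N\beta+\Gap(\pi)/\tau$.
\end{lemma}

\begin{proof}
Delete the nodes with $\bar P=0$. Then $\mathcal L$ is the return of a Markov decision process on the tree. An external node $v$ moves to its child $v'$ with probability $\bar P(v')/\bar P(v)$. Entering $u\in U$ earns $w(u)/\bar P(u)$, and a leaf $y$ earns $\E_x[P_x(y)V(x,y)]/\bar P(y)\in[0,1]$. Let $g(v)\ge0$ be the largest advantage at a trainable node $v$ under $\pi$. By the policy gradient formula,
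\[
\Gap(\pi)=\sum_v\bar P(v)\,\pi(v)\,g(v).
\]

Let $\pi'$ agree with an optimal policy $\pi^*$ at the nodes with $\pi(v)\ge\tau$, and with $\pi$ elsewhere. A rollout of $\pi'$ follows $\pi^*$ until it enters some $u\in U$ with $\pi(u)<\tau$, and there it earns at least $1$. Hence $\mathcal L(\pi')\ge J(\pi^*)$.

The performance difference identity \cite{kl} says that $\mathcal L(\pi')-\mathcal L(\pi)$ is the expected sum of the advantages of $\pi$ along a rollout of $\pi'$. This is at most
\[
\sum_{v:\,\pi(v)\ge\tau}\bar P(v)\,g(v)\le\Gap(\pi)/\tau .
\]
Finally, $\mathcal L(\pi)\le J(\pi)+N\beta$.
\end{proof}

\begin{theorem}[Corrected \texttt{pass@k} over prefixes]\label{thm:upper}
Let $k$ be even and let $L\le k/2$ be odd. Every tree with at most $N$ nodes has an anonymous $k$-rollout objective such that, for all tasks and policies,
\[
\Reg(\pi)\le\frac{16N}{kL}+L\bigl(k+8N\,6^L\bigr)\Gap(\pi).
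\]
\end{theorem}

\begin{proof}
\emph{Step 1: The bonus.}
Define the polynomials
\[
\phi(s)=\frac{1-T_L(1-2s)}{2L^2s}=\sum_{j=0}^{L-1}\phi_js^j,\qquad
b(p)=4(1-p)^{k/2}\,\phi\Bigl(\frac{kp}{4L}\Bigr),\qquad B(p)=\int_0^pb .
\]
Since $L$ is odd, $\phi\ge0$ on $[0,\infty)$.

For $s=\sin^2\theta$ with $0<\theta\le\pi/2$, we have $\phi(s)=\sin^2(L\theta)/(L\sin\theta)^2$. If $s\le1/(4L^2)$, then $L\theta\le\pi/4$, so $\phi(s)\ge1/2$. It follows that $b(p)\ge1$ for $p\le\tau:=1/(kL)$.

Next, $L^2s\phi(s)$ is at most $1$ for $s\le1$, and at most $(4s)^L$ for $s\ge1$. With $s=kp/(4L)$ we have $(1-p)^{k/2}\le e^{-2Ls}$, and $4se^{-2s}\le1$. Hence $p\,b(p)\le\beta:=16/(kL)$ on $[0,1]$.

Consider
\[
\Phi_0(\pi)=J(\pi)+\sum_{u\in U}\E_xB\bigl(\pi(u)P_x(u)\bigr).
\]
It satisfies Lemma~\ref{lem:optimism} with these $\tau$ and $\beta$, and with $w(u)=\E_x[P_x(u)\,b(\pi(u)P_x(u))]$.

\emph{Step 2: A bounded score.}
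The incomplete beta identity gives
\[
B(p)=\sum_{j<L}\alpha_j\Pr\bigl[\mathrm{Bin}(k/2+j+1,p)>j\bigr],\qquad
\alpha_j=4\phi_j\Bigl(\frac k{4L}\Bigr)^j\frac{j!\,(k/2)!}{(k/2+j+1)!}.
\]
So $\Phi_0$ is the mean of the anonymous score
\[
\frac1k\sum_{i=1}^kV(x,y_i)+\sum_{u\in U}\sum_{j<L}\alpha_j\,\mathbf 1\bigl[\text{more than $j$ of }y_1,\dots,y_{k/2+j+1}\text{ pass through }u\bigr].
\]

We have $|\alpha_j|\le(8/k)\,|\phi_j|\,j!/(2L)^j\le8|\phi_j|/k$. All roots of $T_L(1-2s)$ are positive, so its coefficients alternate in sign, and $\sum_j|\phi_j|\le T_L(3)\le6^L$. The score therefore lies in an interval of length $1+8N6^L/k$. Rescaling it to $[0,1]$ proves the theorem.
\end{proof}

For $L=1$, the bonus is a multiple of the sum over prefixes $u$ of \texttt{pass@}$(k/2+1)$, where passing means reaching $u$. For $L$ of order $k$ and the tree $\cT_1$, every stationary policy has regret $O(1/k^2)$. Theorem~\ref{thm:small} is therefore tight.

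The large group serves only to estimate how rare a prefix is. A mechanism that can read the policy's probabilities has no need for it.

\begin{proposition}[One rollout with an explicit bonus]\label{prop:one}
For an integer $K\ge1$, let $B(p)=\int_0^p2(1-s)^K\,ds$. Give a single rollout the score $V(x,y)+\sum_uB(\pi(u))/\pi(u)$, where $u$ ranges over the nodes of $U$ on its path. This score lies in $[0,1+2N]$, and its mean, as a function of $\pi$, satisfies
\[
\Reg(\pi)\le N/K+2K\Gap(\pi).
\]
\end{proposition}

\begin{proof}
The range follows from $0\le B(p)\le2p$. The mean is $J(\pi)+\sum_u\bar P(u)B(\pi(u))$. Apply Lemma~\ref{lem:optimism} with $w(u)=2\bar P(u)(1-\pi(u))^K$, $\tau=1/(2K)$ and $\beta=1/K$.
\end{proof}

\subsection{The Group Size That Exploration Needs}

Let $k^*(N,\varepsilon,\delta)$ be the least $k$ such that every tree with at most $N$ nodes has an anonymous $(\varepsilon,\delta)$-safe $k$-rollout objective.

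\begin{theorem}[Main theorem]\label{thm:main}
There are absolute constants $C,c>0$ such that the following hold. In parts 1 and 2, let $N\ge9$ and $\varepsilon\in(0,1)$, put $\ell=\log(1/\delta)$, and assume that $C\log(N/\varepsilon)\le\ell\le cN^{1/9}$.
\begin{enumerate}
\item If $\varepsilon\le c/\ell^2$, then
\[
k^*(N,\varepsilon,\delta)=\Theta\!\left(\frac N{\varepsilon\,\ell}\right).
\]
\item If $\varepsilon\le c/\ell^5$ and $k\le cN/(\varepsilon\ell^4)$, then on some tree with at most $N$ nodes no anonymous $k$-rollout objective is $(\varepsilon,\delta)$-safe, even with an entropy bonus of arbitrary coefficient.
\item For all $a>0$ and $\eta\in(0,1)$ there is a constant $\varepsilon>0$ such that $k^*(N,\varepsilon,N^{-a})>N^{1-\eta}$ for all large $N$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: The upper bound in part 1.}
Let $L$ be the largest odd integer not exceeding $\ell/4$, and let $k=2\lceil16N/(\varepsilon L)\rceil$. Then $L\le k/2$, and the first term in Theorem~\ref{thm:upper} is at most $\varepsilon/2$. Since $L6^L=O(e^{\ell/2})$, the second term is $O((N/\varepsilon)e^{-\ell/2})$ when $\Gap\le\delta$. This is at most $\varepsilon/2$ if $C$ is large.

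\emph{Step 2: The lower bounds in parts 1 and 2.}
Use $\cT_n$ with $n=\lfloor(N-2)/7\rfloor$, and put
\[
m=\lfloor n/12\rfloor,\qquad L=R=\lceil10\ell\rceil,\qquad\mu=4\varepsilon L^2/\omega^3 .
\]
In part 1 take $\omega=\omega_0$. In part 2 take $\omega=\min\{\omega_0,c_0/(3\ell)\}$. In both cases $\gamma\le\delta^3$. For small $c$ and large $C$, we have $\mu\le1$ and the other hypotheses of Theorem~\ref{thm:dilution} hold. Suppose that
\[
k\le\frac{mL}{2e\mu}=\frac{m\,\omega^3}{8e\,\varepsilon L}.
\]
Each of $k$, $m$ and $(L+1)^8$ is then at most $N/\varepsilon\le1/\delta$. Theorem~\ref{thm:dilution} gives a policy with
\[
\Reg\ge2\varepsilon,\qquad\Gap\le\delta^2+7\delta^{-3}2^{-L}\le\delta .
\]
So the objective is not safe. The threshold for $k$ has order $N/(\varepsilon\ell)$ in part 1 and $N/(\varepsilon\ell^4)$ in part 2.

\emph{Step 3: Part 3.}
Keep $n$ and $m$. Take $\lambda=0$, $\mu=1$, $\omega=\omega_0$, $L=\lceil(a+4)/\eta\rceil$ and $R=\lceil(a+4)\log_2N\rceil$. For large $N$ and $k\le N^{1-\eta}$, Theorem~\ref{thm:dilution} gives $\Gap=O_{a,\eta}(N^{-a-1})$ and $\Reg\ge\omega_0^3/(2L^2)$. Choose $\varepsilon=\omega_0^3/(4L^2)$.
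\end{proof}

\section{Discussion and Conclusion}

The vanishing signal that Yu \cite{yu} identified for \texttt{pass@k} cannot be repaired by choosing a better score for a small group. To weigh prompts correctly, a score must treat a rarely visited situation almost as it treats a common one. A polynomial of low degree can do so only by offering almost no exploration bonus there.

Once the group is large enough, \texttt{pass@k} is close to the best choice. Applied to prefixes and added to \texttt{pass@1}, it is within one logarithm of every anonymous objective. But the group must then be about as large as the task, whereas an explicit bonus on the policy's probabilities works with one rollout. This gives a quantitative reason to prefer explicit mechanisms to collective scores.

The results have four limitations.
\begin{itemize}
\item They concern first-order stationarity. The policies that we construct need not be local maxima, and we do not bound the training time from a given initialization.
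\item The dependence on $N$ uses invariance under permutations of the slots. Theorem~\ref{thm:small} needs no such assumption, and we do not know whether Theorem~\ref{thm:main} does.
\item The lower bounds use a policy shared across prompts, together with external randomness inside a group. The threshold may be smaller without these features.
\item They apply to objectives. Some group-dependent updates are not the gradient of any objective \cite{gao}, and these are not covered.
\end{itemize}

\section*{Broader Impact Statement}

This paper proves mathematical limits on a family of training objectives. Its likely effect is on how exploration methods for RLVR are designed and compared.

\begin{thebibliography}{99}
\small

\bibitem{pcpg} A. Agarwal, M. Henaff, S. Kakade and W. Sun. PC-PG: Policy cover directed exploration for provable policy gradient learning. \emph{NeurIPS}, 2020.

\bibitem{aklm} A. Agarwal, S. Kakade, J. Lee and G. Mahajan. On the theory of policy gradient methods: Optimality, approximation, and distribution shift. \emph{JMLR}, 22(98), 2021.\bibitem{amortila} P. Amortila, D. Foster and A. Krishnamurthy. Scalable online exploration via coverability. arXiv:2403.06571, 2024.

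\bibitem{barakat} A. Barakat, S. Chakraborty, K. Pahwa and A. S. Bedi. Prompt interference in LLM post-training: Why pass@k optimization can degrade pass@1. arXiv:2602.21189, 2026.

\bibitem{br} J. Bhandari and D. Russo. Global optimality guarantees for policy gradient methods. \emph{Operations Research}, 2024.

\bibitem{rmax} R. Brafman and M. Tennenholtz. R-max: A general polynomial time algorithm for near-optimal reinforcement learning. \emph{JMLR}, 3, 2002.

\bibitem{codex} M. Chen et al. Evaluating large language models trained on code. arXiv:2107.03374, 2021.

\bibitem{chen} Z. Chen et al. Pass@k training for adaptively balancing exploration and exploitation of large reasoning models. arXiv:2508.10751, 2025.

\bibitem{gao} J. Gao, Y. Shi, P. Hu and E. M. Harrison. When rewards depend on the group, GRPO plays a tournament. arXiv:2611.02404, 2026.

\bibitem{rosa} A. GX-Chen et al. Using reward uncertainty to induce diverse behaviour in reinforcement learning. arXiv:2606.03962, 2026.

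\bibitem{harsanyi} J. Harsanyi. Cardinal welfare, individualistic ethics, and interpersonal comparisons of utility. \emph{Journal of Political Economy}, 63, 1955.

\bibitem{hazan} E. Hazan, S. Kakade, K. Singh and A. Van Soest. Provably efficient maximum entropy exploration. \emph{ICML}, 2019.

\bibitem{kl} S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. \emph{ICML}, 2002.

\bibitem{setpo} C. Li et al. SetPO: Set-level policy optimization for diversity-preserving LLM reasoning. arXiv:2602.01062, 2026.

\bibitem{onpg} Q. Liu, G. Weisz, A. Gy\"orgy, C. Jin and C. Szepesv\'ari. Optimistic natural policy gradient: A simple efficient policy optimization framework for online RL. arXiv:2305.11032, 2023.

\bibitem{mu} M. Mitzenmacher and E. Upfal. \emph{Probability and Computing}. Cambridge University Press, 2005.

\bibitem{nash} J. Nash. Non-cooperative games. \emph{Annals of Mathematics}, 54, 1951.

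\bibitem{ns} N. Nisan and M. Szegedy. On the degree of Boolean functions as real polynomials. \emph{Computational Complexity}, 4, 1994.

\bibitem{polyepo} I. H. Orney et al. Poly-EPO: Training exploratory reasoning models. arXiv:2604.17654, 2026.

\bibitem{maxrl} F. Tajwar et al. Maximum likelihood reinforcement learning. arXiv:2602.02710, 2026.

\bibitem{valiant} G. Valiant and P. Valiant. Estimating the unseen: An $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs. \emph{STOC}, 2011.

\bibitem{walder} C. Walder and D. Karkhanis. Pass@K policy optimization: Solving harder reinforcement learning problems. arXiv:2505.15201, 2025.

\bibitem{wuyang} Y. Wu and P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Annals of Statistics}, 47, 2019.

\bibitem{yu} Y. Yu. Pass@k metric for RLVR: A diagnostic tool of exploration, but not an objective. arXiv:2511.16231, 2025.

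\bibitem{yue} Y. Yue et al. Does reinforcement learning really incentivize reasoning capacity in LLMs beyond the base model? arXiv:2504.13837, 2025.

\end{thebibliography}

\end{document}
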